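# An exponential threshold for the number of neighbors in adaptive local reduced basis surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we study the local reduced basis surrogate with which Zou, Mukherjee, Antil and Aquino approximate Gibbs posteriors. On each Voronoi cell of an $M$-dimensional parameter space, it uses the PDE solution and its gradient at the seed, together with the solutions at the $N$ nearest atoms. The gradient alone gives second order accuracy, and counting second derivatives suggests that $M(M+1)/2$ neighbors should give third order. We show that the number needed to guarantee any order above two is in fact exponential in $M$.

For large $M$ and $N\le 1.05^M$, we construct a single sequence of atoms that is weak greedy for every nondegenerate smooth problem and has order exactly two. For $N\ge 7^M$, the order guaranteed for all particle sets is $MN^{1/M}$, up to absolute constant factors. Finally, we show that selecting neighbors by volume removes the exponential requirement.

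## 1. Introduction

Sampling methods for inverse problems governed by partial differential equations (PDEs) spend most of their time solving the PDE. Zou, Mukherjee, Antil and Aquino [15] reduce this cost by coupling a sequential Monte Carlo (SMC) sampler for the Gibbs posterior with the local reduced basis (RB) method of Zou, Kouri and Aquino [14]. The PDE is solved only at selected particles, called atoms. Each atom seeds a Voronoi cell, whose reduced space borrows the solutions at $N$ neighboring atoms. The choice of $N$ is left to the user.

We ask how large $N$ must be before the neighbors are guaranteed to improve the convergence order. The particles move and depend on the surrogate, so we seek a guarantee that holds for all particle sets. Our main result is that the answer is $\exp(\Theta(M))$, where $M$ is the number of parameters.

For a single global space, weak greedy selection inherits the algebraic decay rates of the Kolmogorov widths [3, 7]. For methods that partition the parameter space, Eftang, Patera and Rønquist [9] analyzed one parameter and one basis vector per cell, and Bonito et al. [4] bounded the size of piecewise Taylor libraries. The closest result we know is due to Barakat and Guignard [2]. They obtain order $N^{1/M}$ for a tree-based method with $N$-dimensional spaces, assuming holomorphy and a quasi-uniform partition. In these methods, each cell builds its own basis.

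Sharing snapshots among nearest neighbors, as in [14, 15] and the earlier method of Maday and Stamm [12], is different. A new atom displaces old ones from the neighbor lists, so the spaces are not nested and the error can increase. Analyses of local polynomial surrogates rely on a poisedness condition for the neighbors [5], which the RB algorithm never tests. We know of no previous convergence rate that accounts for the neighbors in these RB methods.

We first prove that, with enough neighbors, the algorithm competes with every covering of the particles by local spaces (Section 3). This needs no poisedness or quasi-uniformity assumption and yields the sharp order $MN^{1/M}$. We then show that fewer neighbors, even exponentially many, may give no gain in order, for both the rule of [15] and that of [12] (Section 4). Lastly, we give a selection rule for which the count of Taylor coefficients suffices, up to a logarithm (Section 5).

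## 2. The local RB surrogate and its refinement

Let $\Xi=[0,1]^M$, let $U$ be a real Hilbert space, and let $u\in C^1(\Xi;U)$ be the PDE solution map. Set $R=\sup_\Xi\|u\|$. Distances in $\Xi$ are Euclidean and balls are closed. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $M$, $N$ and $u$.

The Gibbs posterior has density $\rho\propto\exp(-Wl)\rho_0$, where $l(\xi)=g(u(\xi))$ and $|g(w)-g(w')|\le K\|w-w'\|^\alpha$. The surrogate loss is $\bar l=g(\bar u)$. If $|l-\bar l|\le e$ on $\Xi$, the two posterior densities differ by a factor of at most $\exp(2We)$.

Given atoms $\xi_1,\dots,\xi_n$, the *seed* of a point $\xi$ is its nearest atom $c$. Let $c_1,\dots,c_N$ be the $N$ other atoms nearest to $c$, or all other atoms if there are fewer. Ties are broken arbitrarily, with one list for each seed. The surrogate $\bar u(\xi)$ is computed in
$$
U_n(\xi)=\operatorname{span}\{u(c),\partial_1u(c),\dots,\partial_Mu(c),u(c_1),\dots,u(c_N)\}. \tag{2.1}
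$$
We set $U_0(\xi)=\{0\}$ and write
$$
E_n(\xi)=\operatorname{dist}(u(\xi),U_n(\xi)),\qquad \sigma_n=\sup_\Xi E_n .
$$
We also consider the *point-centered rule* of [12] with the Euclidean metric. There $U_n(\xi)$ is spanned by the snapshots at the $N\ge1$ atoms nearest to $\xi$. Statements refer to (2.1) unless we say otherwise.

**Assumption 1.** The error indicator satisfies $\|u(\xi)-\bar u(\xi)\|\le\epsilon_u(\xi)\le\Lambda E_n(\xi)$ for a constant $\Lambda$.

This holds for Galerkin approximation of uniformly bounded and coercive problems with the usual residual indicator.

At each SMC iteration, the algorithm of [15] repeatedly makes an atom of the particle with the largest value of $K\epsilon_u^\alpha$, until this value is at most a threshold. Let $e$ be the smallest threshold used, and put $\varepsilon=\Lambda^{-1}(e/K)^{1/\alpha}$. Starting from no atoms, the run produces an *$\varepsilon$-admissible* sequence, meaning that
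$$
E_{i-1}(\xi_i)>\varepsilon\quad\text{for all } i .
$$
Conversely, every $\Lambda\varepsilon$-admissible sequence is produced by the refinement routine with threshold $e$ when its points are presented one at a time.

Let $n^*(\varepsilon)$ be the greatest length of an $\varepsilon$-admissible sequence. We define the *guaranteed order* as
$$
p(M,N)=\sup\{p:\ n^*(\varepsilon)=O(\varepsilon^{-M/p})\text{ as }\varepsilon\to0\}.
$$
A sequence is *weak greedy* if $E_n(\xi_{n+1})\ge\gamma\sigma_n$ for some $\gamma>0$ and all $n$. Such a sequence satisfies $\min_{i\le n}\sigma_i=O(n^{-p/M})$ for each $p<p(M,N)$.

If $u\in C^2$, Taylor's theorem gives
$$
E_n(\xi)\lesssim|\xi-c|^2. \tag{2.2}
$$
Admissible atoms are then separated by distances $\gtrsim\sqrt\varepsilon$. Hence $n^*(\varepsilon)\lesssim\varepsilon^{-M/2}$ and $p(M,N)\ge2$, even for $N=0$.

For lower bounds on the error, we must exclude solution maps of low rank.

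**Assumption 2.** The map $u$ is $C^\infty$, and the vectors $\partial^\nu u(\xi)$, indexed by all pairs $(\nu,\xi)\in\mathbb N_0^M\times\Xi$, are linearly independent.

Section 6 verifies both assumptions for a diffusion equation.

## 3. Refinement with many neighbors

### 3.1. Comparison with local spaces

For $S\subset\Xi$, let $\kappa(S,\varepsilon)$ be the greatest length of a sequence in $S$ in which each snapshot is at distance more than $\varepsilon$ from the span of *all* earlier ones. This is the worst-case size of a classical reduced basis trained on $S$ alone. Let $\Xi_P\subset\Xi$ contain all particles used in a run.

**Theorem 3.1.** *Suppose that the balls $B(x_j,s_j)$, $1\le j\le J$, cover $\Xi_P$ and that*
$$
\kappa\big(\Xi_P\cap B(x_j,40s_j),\varepsilon\big)\le r\quad\text{for all }j .
$$
*If $N\ge6^Mr$, every $\varepsilon$-admissible sequence in $\Xi_P$ has at most $Jr$ terms. The same holds for the point-centered rule.*

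*Proof.* The function $\varrho(x)=\max_j(40s_j-|x-x_j|)$ is 1-Lipschitz. Call $B(x,\varrho(x)/40)$ a *small ball* whenever $\varrho(x)>0$. Each small ball lies in some $B(x_j,40s_j)$, and each $B(x_j,s_j)$ lies in a small ball. It suffices to show that no small ball receives more than $r$ atoms.

Otherwise, stop the sequence the first time that a small ball $B=B(x,s)$ contains $r+1$ atoms. Take two atoms $\zeta,\xi\in B$ with $\zeta$ earlier than $\xi$. Let $c$ be the seed used when $\xi$ was tested, or let $c=\xi$ for the point-centered rule. Then
$$
|c-\xi|\le2s,\qquad |c-x|\le3s,\qquad |c-\zeta|\le4s. \tag{3.1}
$$
For $y\in B(c,4.8s)$ we have $\varrho(y)\ge40s-8s=32s$. Thus $B(y,0.8s)$ lies in a small ball and contains at most $r$ atoms preceding $\xi$.

Let $k$ be the number of atoms preceding $\xi$ in $B(c,4s)$. Integrating the last bound over $y$ gives $k(0.8s)^M\le r(4.8s)^M$, so $k\le6^Mr\le N$. By (3.1), $u(\zeta)$ therefore belongs to the space against which $\xi$ was tested.

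This holds for every such pair. Each of the $r+1$ snapshots from $B$ is thus at distance more than $\varepsilon$ from the span of the earlier ones, contrary to the bound on $\kappa$. ∎

The algorithm does not know the covering, and the radii may be arbitrarily different. Only the region visited by the particles enters the bound.

### 3.2. The order of convergence

We use a determinant estimate of the kind introduced for greedy bases in [7].

**Lemma 3.2.** *Let $v_1,\dots,v_D$ have norm at most $R$ and lie within $\delta$ of a subspace of dimension at most $D/2$. Then they span a parallelepiped of volume at most $(4R\delta)^{D/2}$.*

*Proof.* The claim is trivial if $\delta>R$. Otherwise, split each vector into its projection onto the subspace and a remainder, and expand $v_1\wedge\dots\wedge v_D$. Terms with more than $D/2$ projections vanish. There are at most $2^D$ other terms, each of norm at most $(R\delta)^{D/2}$. ∎

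The volume is the product of the successive distances to the earlier spans. Hence
$$
\kappa(S,\varepsilon)<2d\quad\text{if $u(S)$ lies within $\varepsilon^2/(4R)$ of a space of dimension at most $d$.} \tag{3.2}
$$
Let $D_k=\binom{M+k}{M}$ be the dimension of the polynomials of degree at most $k$.

**Theorem 3.3.** *If $u\in C^{k+1}$ and $N\ge2\cdot6^MD_k$, then $p(M,N)\ge(k+1)/2$. Under Assumption 2, for all $M\ge1$ and $N\ge7^M$,*
$$
c_0MN^{1/M}\le p(M,N)\le8MN^{1/M},
$$
*where $c_0>0$ is an absolute constant.*

*Proof.* For $x\in\Xi$, Taylor's theorem places $u(\Xi\cap B(x,40s))$ within $O(s^{k+1})$ of a space of dimension at most $D_k$. Take $s$ to be a small multiple of $\varepsilon^{2/(k+1)}$, and cover $\Xi$ by $O(s^{-M})$ balls of radius $s$. The first claim follows from (3.2) and Theorem 3.1.

We next choose $k$. If $N\ge66^M$, take $k=\lfloor MN^{1/M}/66\rfloor$. The bound $D_k\le(\mathrm e(1+k/M))^M$ gives $2\cdot6^MD_k\le N$. If $7^M\le N<66^M$ and $M\ge50$, take $k=\lfloor M/50\rfloor$. Then $D_k\le(51\mathrm e)^{M/50}\le1.11^M$, and again $2\cdot6^MD_k\le N$. In the remaining cases $MN^{1/M}$ is bounded, so $p\ge2$ suffices.

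For the upper bound, put $d=N+M+1$ and $k=\lceil M(2d)^{1/M}\rceil-M$. Then
$$
D_k\ge(1+k/M)^M\ge2d,\qquad 1\le k\le4MN^{1/M}.
$$
Let $L=2kM$. By Assumption 2, functionals dual to the derivatives of order less than $L$ at the origin give a bounded linear map $T:U\to\mathbb R^{D_k}$ with
$$
Tu(\xi)=(\xi^\nu)_{|\nu|\le k}+O(|\xi|^L).
$$

Take an $\varepsilon$-admissible sequence of greatest length $n$, so that $\sigma_n\le\varepsilon$, and set $s=\varepsilon^{1/L}$. The interior of some Voronoi cell meets $[0,s]^M$ in a convex set of volume at least $s^M/n$. By John's ellipsoid theorem, this set contains an affine cube $x+A[0,1]^M$ with $|\det A|\gtrsim s^M/n$.

Fix $D_k$ points $y_i\in[0,1]^M$ that are unisolvent for degree $k$, and put $z_i=x+Ay_i$. The affine substitution acts on polynomials of degree at most $k$ with determinant $(\det A)^{D_kk/(M+1)}$. Hence
$$
|\det(z_i^\nu)|\gtrsim(s^M/n)^{D_kk/(M+1)}.
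$$
The rows of this matrix lie within $O(\varepsilon)$ of the image under $T$ of the reduced space of the cell. That image has dimension at most $d\le D_k/2$, so Lemma 3.2 bounds the determinant by $O(\varepsilon^{D_k/2})$. Therefore
$$
n\gtrsim s^M\varepsilon^{-(M+1)/(2k)}=\varepsilon^{-M/(2k)},
$$
and $p(M,N)\le2k$. ∎

## 4. Refinement with few neighbors

The factor $6^M$ came from a packing estimate. We now show that an exponential factor is unavoidable. The idea is to move a cluster of nearly equidistant atoms along a tree that fills $\Xi$ at every scale. The cluster occupies the neighbor lists and confines each list to a hyperplane that misses the next atom.

### 4.1. Two point patterns

**Lemma 4.1.** *There are absolute constants $C_0,c_1>0$ such that, for every $\theta>0$ and all sufficiently large $M$, the following finite sets exist in*
$$
\{z\in\mathbb R^{M-19}:\ |z|\le C_0,\ \|z\|_\infty\le\theta\}.
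$$

*(i) For $N\le1.05^M$, a set $Z$ of $N+1$ points with squared mutual distances in $[1.02,1.98]$.*

*(ii) For $1\le N\le\exp(c_1M)$, two sets $Z,Z'$ such that squared distances within either set are at least $4.5$, while every point of either set has at least $N$ points of the other within squared distance $3.375$.*

*Proof.* (i) Put $m=M-19$. Select binary words of length $m$ successively, keeping all Hamming distances in $[0.34m,0.66m]$. By Hoeffding's inequality, each selected word excludes a fraction at most $2\exp(-0.0512m)$ of all words. Since $0.0512>\log1.05$, we obtain $N+1$ words when $M$ is large. Multiply them by $\sqrt{3/m}$.

(ii) We use locally dense codes, following the averaging idea of [8]. Fix $Q=2^{60}$ and $\delta=Q^{-2/5}$. Algebraic geometry codes on the tower of [10] give linear codes $\mathcal C\subset\mathbb F_Q^m$ with minimum distance at least $\delta m$ and dimension at least $(1-\delta-2Q^{-1/2})m$. They exist for an unbounded sequence of lengths with bounded consecutive ratios. Take the largest such length with $Qm\le M-19$.

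Let $j=\lfloor3\delta m/4\rfloor$. The average number of codewords within distance $j$ of a word is at least
$$
Q^{-(\delta+2Q^{-1/2})m}\binom mj(Q-1)^j
\ge Q^{-(\delta+2Q^{-1/2})m+7j/5}
\ge Q^{(1/20-1/32)\delta m-7/5}.
$$
For a suitable $c_1$ and large $M$, some word $y$ thus has at least $\exp(c_1M)$ such codewords. By linearity, each word of $\mathcal C$ or $\mathcal C+y$ has that many words of the other set within distance $j$. Replace each symbol by the corresponding unit vector of $\mathbb R^Q$, multiply by $\sqrt{2.25/(\delta m)}$, and pad with zeros. The images of $\mathcal C$ and $\mathcal C+y$ have the required properties. ∎

### 4.2. A space-filling sequence of atoms

Fix a small absolute constant $\theta$, chosen below, and an odd integer $S\ge1/\theta$. Put $A=(3S-1)/2$. The constants in $O(\theta)$ in this subsection are absolute.

*The tree.* For $g\ge2$, let $H_g=2^{-g}$ and $o_g=(H_g,\dots,H_g)$. The *comb* $\Gamma_g$ is the union of the segments
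$$
\{(a_1,\dots,a_{j-1},s,H_g,\dots,H_g):\ H_g\le s\le1-H_g\},\qquad 1\le j\le M,
$$
where the $a_i$ range over the odd multiples of $H_g$ in $(H_g,1)$. It is a tree of degree at most three, has $o_g$ as a leaf, and is $3H_g$-dense in $\Xi$ in the maximum norm.

The *connector* from $o_g$ to $o_{g+1}$ lowers coordinates $1,\dots,M$, in that order, from $H_g$ to $H_{g+1}$. *Stage $g$* consists of $\Gamma_g$ and this connector. Let $\mathcal T$ be the union of all stages, rooted at $o_2$.

Every point of $\Gamma_g$ has at least $M-1$ coordinates that are odd multiples of $H_g$. So $\Gamma_g$ misses the other combs and the connectors of stages at most $g-2$. The connector of stage $g$ lies in $[H_{g+1},H_g]^M$. It misses earlier combs, meets $\Gamma_g$ and $\Gamma_{g+1}$ only at $o_g$ and $o_{g+1}$, and meets other connectors only at these endpoints. Thus $\mathcal T$ is a tree of degree at most three.

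*The nodes.* Put $h_g=H_g/A$, and subdivide $\Gamma_g$ into steps of length $h_g$. Subdivide the first segment of the connector into steps of lengths $h_g(1-j/(2S))$, $1\le j\le S$, which sum to $H_g/2$. Subdivide its other segments into steps of length $h_g/2$. The endpoints of the steps are the *nodes*. They include all corners and junctions.

Let $t_v$ be the length of the step from a node $v$ to its parent, with $t_v=h_2$ at the root. We count $o_{g+1}$ in stage $g$. List the nodes stage by stage, with each comb before its connector and parents before children. Then $t_v$ is nonincreasing along the list and lies in $[h_g/2,h_g]$ in stage $g$. Its values at adjacent nodes have ratio $1+O(\theta)$.

*The atoms.* Divide coordinates $4,\dots,19$ into four blocks of four. Assign a block to each node so that nodes at tree distance one or two have different blocks. This can be done greedily because the degree is at most three. Let $b_v\in\{0,1\}^M$ be the indicator of the block of $v$.

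Place the patterns of Lemma 4.1 in coordinates $20,\dots,M$. For rule (2.1), let $Z_v=Z$ from part (i). For the point-centered rule, let $Z_v$ be $Z$ or $Z'$ from part (ii), according to the parity of the depth of $v$. The *layer* of $v$ consists of the points
$$
x_{v,z}=v+t_v(\theta b_v+z),\qquad z\in Z_v .
$$
They are within $\theta t_v$ of $v$ in the maximum norm, so they belong to $\Xi$. They also share their first three coordinates with $v$. The sequence $\xi_1,\xi_2,\dots$ lists the layers in the order of the nodes, with any order inside a layer.

**Lemma 4.2.** *Any two atoms satisfy either $|x_{v,z}-x_{w,z'}|\ge3\min(t_v,t_w)$, or $t_w=(1+O(\theta))t_v$ and*
$$
|x_{v,z}-x_{w,z'}|^2=t_v^2\big(a^2+b^2+|z-z'|^2+O(\theta)\big), \tag{4.1}
$$
*where $a,b$ are nonnegative integers whose sum is the tree distance between $v$ and $w$.*

*Proof.* We may assume that $w$ does not come after $v$. Let $g'\le g$ be their respective stages.

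Suppose first that $g'\le g-2$. The first three coordinates of $w$ are at least $2H_g$, and at least two of them are even multiples of $H_g$. If $v\in\Gamma_g$, at least two of its first three coordinates are odd multiples of $H_g$. If $v$ is on the connector, all its coordinates are at most $H_g$. In either case, the atoms differ by at least $H_g\ge3t_v$ in one of these coordinates.

Now suppose that $g'\ge g-1$, so that $t_w\le4t_v$, and that the atoms are less than $3t_v$ apart. Then $\|v-w\|_\infty\le4t_v<H_{g+1}$. The stages up to $g$ are unions of closed edges of the grid $H_{g+1}\mathbb Z^M$, and disjoint edges are at least $H_{g+1}$ apart in the maximum norm. So $v$ and $w$ lie on edges of $\mathcal T$ that coincide or meet.

The path from $v$ to $w$ therefore consists of at most two perpendicular segments and has length at most $8t_v$. Its steps have length at least $t_v$, so there are at most eight. Their lengths and $t_w$ all equal $(1+O(\theta))t_v$. Consequently,
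$$
x_{v,z}-x_{w,z'}=t_v\big(a\mathbf e+b\mathbf e'+z-z'+O(\theta)\big)
$$
in the Euclidean norm, where $\mathbf e,\mathbf e'$ are perpendicular signed coordinate vectors and $a+b\le8$. Since $\|z-z'\|_\infty\le2\theta$ and $|z-z'|\le2C_0$, squaring gives (4.1). ∎

We fix $\theta$ so small that all errors $O(\theta)$ in the next proof are below $0.005$. Lemma 4.2 also shows that the atoms up to the layer of $v$ are at least $t_v/2$ apart.

**Lemma 4.3.** *Let $v$ be a node other than the root. When $\xi=x_{v,z}$ is tested, all atoms defining its reduced space lie within $3t_v$ of $\xi$. They also lie in a coordinate hyperplane at distance $\theta t_v$ from $\xi$.*

*Proof.* Let $\hat v$ be the parent of $v$. Its layer is complete, and no descendant of $v$ has been used. Let $\mathcal N$ consist of $\hat v$ and its adjacent nodes other than $v$. We first show that the atoms in question belong to layers of $\mathcal N$. Squared distances below are in units of $t_v^2$, up to $O(\theta)$, and follow from Lemma 4.2.

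For rule (2.1), the squared distance from $\xi$ to $x_{\hat v,z}$ is $1$, and to any other existing atom it is at least $1.02$. So the seed is $x_{\hat v,z}$. The $N$ other atoms of its layer are within squared distance $1.98$ of it. Atoms with a different pattern point in an adjacent layer are at squared distance at least $2.02$, and atoms in more distant layers at least $2$. Each neighbor of the seed is therefore in the layer of $\hat v$ or equals $x_{w,z}$ for an adjacent node $w$. Here $w\ne v$, because $\xi$ is not yet an atom.

For the point-centered rule, the layer of $\hat v$ contains $N$ atoms within squared distance $4.375$ of $\xi$. Other atoms of the layer of $v$ are at squared distance at least $4.5$. Layers at tree distance three or more from $v$ are at squared distance at least $5$. Only layers of $\mathcal N$ remain.

In both cases these estimates give the bound $3t_v$. At most three steps meet at $\hat v$, so some coordinate $j$ in the block of $v$ is not the direction of any of them. No node of $\mathcal N$ has this block. Hence all atoms in layers of $\mathcal N$ have $j$th coordinate $\hat v_j$, whereas that of $\xi$ is $\hat v_j+\theta t_v$. ∎

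### 4.3. Accuracy of the surrogate

Nearby snapshots can be combined with very large coefficients. A lower bound on the error thus requires a functional that annihilates them exactly.

**Lemma 4.4.** *Let Assumption 2 hold, and let $0\le m\le N$. Suppose that $\xi,\zeta_0,\dots,\zeta_m\in\Xi$ have mutual distances in $[t/2,6t]$, and that the $\zeta_i$ lie in a coordinate hyperplane at distance $\theta t$ from $\xi$. Put $V=\operatorname{span}\{u(\zeta_0),\dots,u(\zeta_m)\}$. For sufficiently small $t$,*
$$
\operatorname{dist}(u(\xi),V)\gtrsim t,\qquad
\operatorname{dist}\big(u(\xi),V+\operatorname{span}\nabla u(\zeta_0)\big)\gtrsim t^2 .
$$

*Proof.* Let $L=2m+3$. The Gram matrix of the vectors $\partial^\nu u(y)$, $|\nu|<L$, is uniformly positive definite on the compact set $\Xi$. For each polynomial $P$ of degree less than $L$, there is therefore a functional $f_P\in U^*$ with
$$
\|f_P\|\lesssim\|P\|,\qquad f_P(u(x))=P(x-\zeta_0)+O(\|P\|\,|x-\zeta_0|^L),
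$$
where $\|P\|$ is the largest absolute value of a coefficient.

For $1\le i\le m$, let $P_i(y)$ be the multiple of
$$
\prod_{0\le k\le m,\ k\ne i}|y-(\zeta_k-\zeta_0)|^2
$$
that equals one at $\zeta_i-\zeta_0$. Then $\|P_i\|\lesssim t^{-2m}$. The functional $f_{P_i}$ annihilates $u(\zeta_0)$ and $\nabla u(\zeta_0)$, and
$$
f_{P_i}(u(\zeta_k))=\delta_{ik}+O(t^3),\qquad 1\le i,k\le m .
$$
For small $t$, this matrix has a bounded inverse.

Let $j$ be the coordinate normal to the hyperplane, and let $P(y)=y_j^\beta$ with $\beta\in\{1,2\}$. Then $f_P(u(\zeta_0))=0$ and $f_P(u(\zeta_k))=O(t^L)$. So there are numbers $\lambda_i=O(t^L)$ such that $f=f_P-\sum_i\lambda_if_{P_i}$ annihilates $V$. If $\beta=2$, it also annihilates $\nabla u(\zeta_0)$. Since $\|f-f_P\|=O(t^3)$, we have $\|f\|\lesssim1$ and $|f(u(\xi))|=(\theta t)^\beta+O(t^3)$. Both bounds follow. ∎

We can now prove our main lower bound.

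**Theorem 4.5.** *There are absolute constants $M_0$ and $c_1>0$ such that the following holds for $M\ge M_0$.*

*(i) Let $N\le1.05^M$. There is a sequence in $\Xi$, depending only on $M$ and $N$, that is weak greedy for every $u$ satisfying Assumption 2 and has*
$$
E_n(\xi_{n+1})\asymp\sigma_n\asymp n^{-2/M}.
$$
*In particular, $n^*(\varepsilon)\asymp\varepsilon^{-M/2}$ and $p(M,N)=2$.*

*(ii) For the point-centered rule with $1\le N\le\exp(c_1M)$, the same holds with $n^{-1/M}$ in place of $n^{-2/M}$. In this case $n^*(\varepsilon)\asymp\varepsilon^{-M}$ and the guaranteed order is one.*

*Proof.* Use the sequence of Section 4.2. Stage $g$ contains $\asymp2^{gM}$ atoms, so $t_v\asymp n^{-1/M}$ when $\xi_{n+1}$ belongs to the layer of $v$.

In case (i), Lemmas 4.3 and 4.4 give $E_n(\xi_{n+1})\gtrsim n^{-2/M}$ for large $n$. For the finitely many remaining indices, the error is positive by Assumption 2, since the atoms are distinct.

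During stage $g\ge3$, the completed comb $\Gamma_{g-1}$ provides an atom within distance $\lesssim H_g$ of each point of $\Xi$. Thus (2.2) gives $\sigma_n\lesssim n^{-2/M}$, and the sequence is weak greedy. An initial segment of length $\gtrsim\varepsilon^{-M/2}$ is $\varepsilon$-admissible, which matches the bound from Section 2.

Case (ii) is identical, with the first estimate of Lemma 4.4 and the Lipschitz bound $E_n(\xi)\lesssim|\xi-c|$ in place of (2.2). ∎

By Theorems 3.3 and 4.5, the least $N$ that guarantees an order above two lies between $1.05^M$ and $7^M$ for large $M$. Across this range, the guaranteed order rises from two to a multiple of $M$. The sequence in Theorem 4.5 is also quasi-uniform: its separation and covering radius are both $\asymp n^{-1/M}$, with constants depending on $M$ and $N$.

## 5. Choosing the neighbors by volume

The obstruction arises because redundant atoms can fill a neighbor list. We now keep the cells, the refinement test and the form of (2.1), and change only the choice of $c_1,\dots,c_N$. The rule uses the maximal volume principle [11]. Related selections of stencils by pivoting or greedy search appear in [6, 13].

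Put $d=N+M+1$ and $\tau=\varepsilon/(4d+1)$, where $\varepsilon<R$. Let $\pi_c$ be the orthogonal projection onto the complement of $\operatorname{span}\{u(c),\nabla u(c)\}$.

> **Algorithm 1. Neighbors of a seed $c$.**
>
> 1. For each of the finitely many sets of atoms cut out by a ball centered at $c$, choose $N$ atoms whose vectors $\pi_cu(\zeta)$ span the greatest volume. If these vectors have rank at most $N$, choose a basis among them.
> 2. Accept the ball if the snapshot of every atom in it lies within $\tau$ of the resulting space (2.1).
> 3. Use the neighbors from the largest accepted set of atoms.

The set $\{c\}$ is always accepted. The algorithm uses only inner products of stored vectors and needs no further PDE solves.

**Theorem 5.1.** *Let the neighbors be chosen by Algorithm 1, and let the balls $B(x_j,s_j)$, $1\le j\le J$, cover $\Xi_P$. Suppose that, for each $j$ and each $c\in\Xi_P\cap B(x_j,3s_j)$, the set $\pi_cu(\Xi_P\cap B(c,4s_j))$ lies within $\tau/(N+1)$ of a space of dimension at most $N$. Then every $\varepsilon$-admissible sequence in $\Xi_P$ has at most*
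$$
Jd\log_2\frac{R}{2\tau}
$$
*terms. In particular, if $q\ge2$, $u\in C^q$ and $N\ge D_{q-1}-M-1$, then as $\varepsilon\to0$,*
$$
n^*(\varepsilon)\lesssim\varepsilon^{-M/q}\log(1/\varepsilon).
$$

*Proof.* We first check that $B(c,4s_j)$ is accepted for each seed $c\in B(x_j,3s_j)$. This is clear if the projected snapshots have rank at most $N$. Otherwise, let $\Delta>0$ be the volume of the chosen vectors, and add any other projected snapshot $v$ from the ball.

The projections of these $N+1$ vectors onto the approximating space satisfy a linear relation whose largest coefficient has modulus one. So one of the vectors is within $\tau$ of the span of the others. By maximality, their joint volume is at most $\tau\Delta$. It also equals $\Delta$ times the distance from $v$ to the chosen span, which proves acceptance.

Now fix $B=B(x_j,s_j)$, and let $v_1,v_2,\dots$ be the snapshots of its successive atoms. By (3.1) and the preceding argument, the space against which $v_i$ is tested approximates every $v_k$, $k<i$, within $\tau$. There is thus a unit functional $f_i$, vanishing on that space, with
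$$
f_i(v_i)>\varepsilon,\qquad |f_i(v_k)|\le\tau\quad(k<i).
$$
The hypothesis, applied at any atom in $B$, gives a space $V$ of dimension $d'\le d$ within $\tau$ of all the $v_i$. Their projections $w_i$ onto $V$ satisfy $f_i(w_i)>4d\tau$ and $|f_i(w_k)|\le2\tau$ for $k<i$.

We finish by determinant doubling, as in [1]. Let $\mathbf e_1,\dots,\mathbf e_{d'}$ be an orthonormal basis of $V$. Let $\Delta_i$ be the greatest volume spanned by $d'$ of the vectors
$$
2\tau\mathbf e_1,\dots,2\tau\mathbf e_{d'},w_1,\dots,w_i .
$$
Expand $w_i$ in a basis attaining $\Delta_{i-1}$ and apply $f_i$. Some coefficient has modulus greater than two, so an exchange gives $\Delta_i>2\Delta_{i-1}$. Since $\Delta_0=(2\tau)^{d'}$ and $\Delta_i\le R^{d'}$, the ball contains at most $d\log_2(R/(2\tau))$ atoms. Summing over $j$ proves the first claim.

For the second, $\pi_cu(\Xi\cap B(c,4s))$ lies within $O(s^q)$ of the span of the $D_{q-1}-M-1$ vectors $\pi_c\partial^\nu u(c)$, $2\le|\nu|\le q-1$. Cover $\Xi$ by balls whose radius is a small multiple of $\varepsilon^{1/q}$. ∎

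Thus $M(M+1)/2$ neighbors guarantee third order, up to a logarithm, for all particle sets. The proof only requires that no single exchange increase the volume of the chosen independent vectors, so a local search suffices in step 1.

## 6. Example: 1D diffusion equation

Let $\lambda_1,\dots,\lambda_M$ be real and rationally independent. Consider
$$
-(a\,u_x)_x=0\ \text{ on }(0,1),\qquad u(0)=0,\quad (a\,u_x)(1)=1,\qquad a(x,\xi)=1+\sum_{j=1}^M\xi_j\exp(\lambda_jx).
$$
The problem is affine in $\xi$ and uniformly coercive on $U=\{v\in H^1(0,1):v(0)=0\}$. Its Galerkin approximation therefore satisfies Assumption 1. The solution is smooth in $\xi$, with $u_x=1/a$.

To verify Assumption 2, let $T$ be a finite combination of point evaluations of $\xi$-derivatives with $Tu=0$. The rational function
$$
F(y)=T\big[(1+\xi\cdot y)^{-1}\big]
$$
vanishes on the curve $y_j=\exp(\lambda_jx)$. Distinct monomials restrict to exponentials with distinct rates on this curve, so $F$ vanishes identically. Its Taylor coefficients at zero are nonzero multiples of $T[\xi^\nu]$. Hence $T$ annihilates all polynomials, and Hermite interpolation gives $T=0$.

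For this equation and large $M$, the nearest $\lfloor1.05^M\rfloor$ neighbors can require $\asymp\varepsilon^{-M/2}$ atoms. With $M(M+1)/2$ neighbors chosen by volume, every run uses $O(\varepsilon^{-M/3}\log(1/\varepsilon))$ atoms.

## 7. Conclusion

We have shown that the number of nearest neighbors needed to improve the guaranteed order of the local RB surrogate is exponential in the parameter dimension. With enough neighbors, refinement competes with arbitrary local coverings and has order $MN^{1/M}$, up to absolute factors. Selection by volume needs only as many neighbors as there are missing Taylor coefficients.

The lower bound is a worst-case statement. The dimension $M_0$ is large, and the weak greedy constant depends on $M$, $N$ and $u$. We do not claim the same behavior for independent random particles or for exact maximization of the error over the whole cube. The base of the exponential and the necessity of the logarithm in Theorem 5.1 also remain open.
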